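# A Gaussian Width Criterion for Sample-Based Risk-Averse Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample average approximation (SAA) turns risk-constrained open-loop control of a stochastic differential equation into a deterministic program. Existing asymptotic optimality guarantees for this program require a fixed finite-dimensional set of controls. We determine how large this set may be, for globally Lipschitz dynamics and costs and bounded Lipschitz constraints, with the control allowed to act on the noise. On a class of Gaussian width $w$, once $M\gtrsim 1+w^2$, a sample of size $M$ estimates constraints and cost differences with uniform error of order $(1+w)/\sqrt M$. With suitably relaxed constraints, SAA is therefore asymptotically optimal on every fixed closed class of finite width. On growing classes that approximate a solution, excess cost and constraint violation vanish if $w=o(\sqrt M)$. Both width conditions are sharp in the worst case over problems. Under a fourth-moment condition, the guarantees extend to the Euler–Maruyama scheme.

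## I. Introduction

A planner that optimizes against sampled disturbances can overfit them. The danger is greatest when the input scales the noise. A rapidly varying input can then turn the sampled noise into a drift that the true system does not have.

Lew, Bonalli and Pavone [1] apply SAA to trajectory optimization with an average-value-at-risk (AV@R) constraint over the whole horizon. Their main theorem states that sampled solutions converge almost surely to true solutions when the controls range over a fixed compact finite-dimensional set. It leaves open

- which infinite-dimensional control classes can be used,
- how quickly the parameterization and the time grid can be refined as the sample grows,
- how much the constraints must be relaxed.

**Contributions:** We answer these questions under the Lipschitz and boundedness assumptions of [1]. We do not assume differentiability, ellipticity, convexity or a bounded diffusion coefficient.

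- First, we replace finite dimensionality by the condition that the Gaussian width of the search set is $o(\sqrt M)$. On a fixed class, we reduce the constraint padding from order $M^{\epsilon-1/2}$ to order $\sqrt{\log\log M/M}$ (Theorem 1).
- Second, we prove a finite-sample bound that is linear in the width. It has no extra logarithmic factor, and its constant does not depend on the class or the time grid (Theorem 2 and Corollary 2).
- Finally, we show that the width condition and the order of the padding cannot be weakened in general (Theorem 3). This characterizes the closed classes on which SAA always works (Corollary 1).

## II. Related work

The closest results are those of [1] and the companion paper [2], which extends the classical theory [3] to equality constraints. They use Kolmogorov's criterion to make the trajectory a Hölder function of finitely many control parameters. The resulting constants depend on the parameterization.

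Infinite-dimensional risk-averse SAA is studied in [4]. For control-affine ordinary differential equations with random parameters, Monte Carlo rates and limit theorems appear in [5–7]. These dynamics contain no stochastic integral.

Javeed and Milz [8] allow a bounded controlled diffusion in a sampled Bellman recursion with $S$ stages. They bound the value error by $O(S^{-1/4}+\sqrt{S/M})$ and show that $dx=u\,dW$ attains the second term. Their scheme recombines samples across stages and has no risk or terminal constraints, whereas here one control is fitted to $M$ whole paths. Our lower bound applies their example to an arbitrary class. The same degeneracy is known in pathwise control [9, 10], and related overlearning is analyzed in [11].

Standard empirical process bounds do not directly give our result. Generic chaining bounds such as [13] need sub-exponential increments, while differences of trajectories can have lognormal tails. Bracketing bounds [14, 15] need small pathwise envelopes on small sets of controls, which our assumptions do not supply. We use Talagrand's majorizing measure theorem [12] and the adaptive truncation of [14, 15], and replace the envelopes by a new pathwise stability estimate (Lemma 3). Its proof writes a trajectory as a stochastic integral plus a more regular remainder, an idea familiar from controlled rough paths [17]. It also uses a truncated variation bound of the type proved in [16].

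## III. Risk functions

For an integrable random variable $Z$ and $\alpha\in(0,1)$, let
$$\mathrm{AV@R}_\alpha(Z)=\inf_{t\in\mathbb R}\big(t+\alpha^{-1}\mathbb E(Z-t)_+\big).\tag{1}$$
The constraint $\mathrm{AV@R}_\alpha(Z)\le0$ implies $\mathbb P(Z>0)\le\alpha$. The map (1) is $\alpha^{-1}$-Lipschitz on $L^1$. If $|Z|\le L$, its infimum is attained in $[-L,L]$ [3].

## IV. Problem formulation

Let $W$ be an $n$-dimensional Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. Let $\xi$ be a random parameter vector and $U\subset\mathbb R^m$ a compact set. A *control* is a deterministic element of $L^2([0,T],U)$. We write $\|\cdot\|$ for the $L^2$ norm in time and $\|\cdot\|_\infty$ for the uniform norm. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, except on $\mathbb R^{n_h}$, where it is the maximum norm.

The state solves
$$dx_u=b(x_u,u,\xi)\,dt+\sigma(x_u,u,\xi)\,dW,\qquad x_u(0)=x_0.\tag{2}$$
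Given costs $\ell,\varphi$, a scalar constraint function $G$ and an $\mathbb R^{n_h}$-valued function $H$, set
$$\mathcal C_u=\int_0^T\ell(x_u,u)\,dt+\varphi(x_u(T)),\qquad Z_u=\sup_{t\le T}G(x_u(t),\xi),\qquad H_u=H(x_u(T)).$$
Let $J(u)=\mathbb E\,\mathcal C_u$, $R(u)=\mathrm{AV@R}_\alpha(Z_u)$ and $h(u)=\mathbb EH_u$. For a class $\mathcal U$ of controls, the problem of [1] is
$$\textbf{OCP}:\qquad\inf_{u\in\mathcal U}J(u)\quad\text{s.t.}\quad R(u)\le0,\quad h(u)=0.$$
Denote its value by $J^\star$ and its solution set by $\mathcal S$. We measure the quality of a control by
$$\mathrm{err}(u)=\max\{J(u)-J^\star,\ R(u),\ |h(u)|\}.$$
On $\mathcal U$, this quantity is nonnegative and vanishes exactly on $\mathcal S$.

## V. Sample average approximation (SAA)

Let $\omega^1,\omega^2,\dots$ be independent samples, and write $\mathbb E_MX=\frac1M\sum_{i=1}^MX(\omega^i)$. Define $J_M,R_M,h_M$ by replacing $\mathbb E$ with $\mathbb E_M$, also inside (1). For a nonempty deterministic *search set* $\mathcal U_M\subseteq\mathcal U$ and a padding $\delta_M\ge0$, consider
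$$\textbf{SOCP}_M:\qquad\inf_{u\in\mathcal U_M}J_M(u)\quad\text{s.t.}\quad R_M(u)\le\delta_M,\quad|h_M(u)|\le\delta_M.$$
Let $J_M^\star$ be its value. Let $\mathcal S_M$ be the set of its feasible points with $J_M(u)\le J_M^\star+\delta_M$, which includes all exact minimizers.

**Remark 1 (versions).** Each $x_u$ is defined only up to a null set. To make $\textbf{SOCP}_M$ meaningful, we always require that a search set is countable, or that $u\mapsto x_u$ has an almost surely continuous version on it, which is then the version used. The second case covers the setting of [1].

**Remark 2 (padding the risk constraint).** In [1], only the equality constraint is padded. Theorem 3(c) shows that [1, Theorem 1], read literally, also needs a padded risk constraint or a constraint qualification. Both options appear in [2, Theorem 4.1]. We use the first.

## VI. Theoretical analysis

We keep the numbering of [1] and drop its assumption (A3), that $\mathcal U$ is compact and finite-dimensional.

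- **(A1)** The maps $b,\sigma$ are continuous and, for some $K\ge1$,
$$|b(x,u,\xi)-b(y,v,\xi)|+|\sigma(x,u,\xi)-\sigma(y,v,\xi)|\le K(|x-y|+|u-v|).$$
- **(A2)** The maps $\ell,\varphi,G,H$ are continuous, and $L$-Lipschitz in the state and input, uniformly in $\xi$. Moreover $|G|,|H|\le L$.
- **(A4)** The data $x_0,\xi$ are $\mathcal F_0$-measurable, and $\mathcal C_{\bar u}$ is integrable for some reference control $\bar u$.

Throughout, $C,C_0,C_1$ denote constants that depend only on $K,L,T,n,n_h,\alpha$ and the diameter of $U$. The value of $C$ may change between occurrences. Doob's and Gronwall's inequalities give the standard estimate
$$\mathbb E\|x_u-x_v\|_\infty^2\le C\|u-v\|^2.\tag{3}$$
Hence $J,R,h$ are finite and Lipschitz on the set of all controls.

With $B$ an $m$-dimensional Brownian motion, the *Gaussian width* of a class $\mathcal V$ is
$$w(\mathcal V)=\sup_{\mathcal V'\subseteq\mathcal V\text{ finite}}\ \mathbb E\max_{u\in\mathcal V'}\int_0^Tu(t)^\top dB_t.$$
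We also write $\mathbb D(A,A')=\sup_{u\in A}\inf_{v\in A'}\|u-v\|$.

**Theorem 1 (Asymptotic Optimality).** *Assume (A1), (A2) and (A4). There is a constant $C_0$ with the following property. Let $u^\star\in\mathcal S$ and choose deterministic $u_M^\star\in\mathcal U_M$. Suppose that $w(\mathcal U_M)=o(\sqrt M)$, that $\delta_M\to0$, and that for all large $M$,*
$$\delta_M\ge C_0\Big(\|u_M^\star-u^\star\|+\sqrt{\log\log M/M}\Big).\tag{4}$$
*Then almost surely, for all large $M$, the set $\mathcal S_M$ is nonempty and*
$$\sup_{u\in\mathcal S_M}\mathrm{err}(u)\le C\left(\delta_M+\frac{w(\mathcal U_M)+\sqrt{\log M}}{\sqrt M}\right).\tag{5}$$
*If $\mathcal U$ is compact in $L^2$, then also $J_M^\star\to J^\star$ and $\mathbb D(\mathcal S_M,\mathcal S)\to0$ almost surely.*

The theorem rests on the following uniform estimate. The proofs of the three theorems in this section are in the appendix.

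**Theorem 2 (Finite-Sample Error Bound).** *Assume (A1), (A2) and (A4). Let $\beta\in(0,1)$ and suppose that*
$$r:=\frac{w(\mathcal U_M)+\sqrt{\log(e/\beta)}}{\sqrt M}\le1.$$
*With probability at least $1-\beta$,*
$$\sup_{u\in\mathcal U_M}\big(|R_M(u)-R(u)|+|h_M(u)-h(u)|\big)\le Cr.$$
*With probability at least $1-\beta-CM^{-2}$,*
$$\sup_{u\in\mathcal U_M}\big|(J_M-J)(u)-(J_M-J)(\bar u)\big|\le Cr.$$

The term $(J_M-J)(\bar u)$ is a single Monte Carlo error. It shifts all costs equally, so it does not affect the minimizers.

**Theorem 3 (Sharpness).** *The problems below all satisfy (A1), (A2) and (A4) and have solutions.*

*(a) For any class and any search sets, there is a problem in which $J^\star-J_M^\star$ has mean $w(\mathcal U_M)/\sqrt M$ and variance $O(1/M)$ whenever the width is finite. Whenever it is infinite, $J_M^\star=-\infty$ and $\mathcal S_M=\emptyset$ almost surely.*

*(b) Suppose that $\limsup_Mw(\mathcal U_M)/\sqrt M>0$. Then in that problem $J_M^\star\not\to J^\star$ almost surely. Moreover, append one constant input with values in $[0,1]$, which changes widths by at most $\sqrt T$. There is then a problem such that, for any $\delta_M\to0$, almost surely for infinitely many $M$, no point of $\mathcal S_M$ lies within distance $\sqrt T/2$ of $\mathcal S$.*

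*(c) There is a problem with constant scalar controls and $\mathcal U_M=\mathcal U$ for which $\delta_M=o(\sqrt{\log\log M/M})$ implies $\limsup_M\mathbb D(\mathcal S_M,\mathcal S)\ge1/2$ almost surely.*

**Corollary 1 (Characterization).** *Let $\mathcal U$ be closed, and let $\mathcal U_M$ be one fixed search set that is dense in $\mathcal U$. The following are equivalent:*

1. *$w(\mathcal U)<\infty$.*
2. *For every feasible problem satisfying (A1), (A2) and (A4), there are paddings $\delta_M\to0$ such that, almost surely, $\mathcal S_M\ne\emptyset$ for large $M$ and $\mathbb D(\mathcal S_M,\mathcal S)\to0$.*

*In this case $\delta_M=2C_0\sqrt{\log\log M/M}$ works.*

*Proof.* A class of finite width is totally bounded, by Sudakov's inequality [12]. So under 1, $\mathcal U$ is compact, $\mathcal S\neq\emptyset$, and Theorem 1 applies with $u_M^\star$ sufficiently close to $u^\star$. Conversely, a dense subset has the same width as $\mathcal U$. If this width is infinite, Theorem 3(a) contradicts 2. ∎

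## VII. Numerical resolution

**Time discretization:** For $S\in\mathbb N$, let $\kappa(t)=\frac TS\lfloor St/T\rfloor$. The Euler–Maruyama scheme is
$$x_u^\kappa(t)=x_0+\int_0^tb(x_u^\kappa\circ\kappa,u,\xi)\,ds+\int_0^t\sigma(x_u^\kappa\circ\kappa,u,\xi)\,dW.\tag{6}$$
The discretized problem uses $x_u^\kappa\circ\kappa$ in place of $x_u$ in $\mathcal C_u,Z_u,H_u$ and in Remark 1.

Suppose that $|x_0|+|b(0,a,\xi)|+|\sigma(0,a,\xi)|$ has a finite fourth moment for some $a\in U$. The usual strong error estimate, together with a sum over the $S$ cells, gives $\sup_u\mathbb E\|x_u-x_u^\kappa\circ\kappa\|_\infty^4=O(1/S)$. In particular,
$$e_S:=\sup_u\mathbb E\|x_u-x_u^\kappa\circ\kappa\|_\infty=O(S^{-1/4}).$$

**Corollary 2 (Euler–Maruyama).** *Assume (A1), (A2), (A4) and this moment condition. Discretize $\mathbf{SOCP}_M$ with $S_M$ steps. Theorem 2 holds for the discretized $J,R,h$, with constants independent of $S_M$. Theorem 1 holds for the continuous-time $\mathbf{OCP}$ if $e_{S_M}$ is added inside the parentheses in (4).*

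**Control parameterization:** Consider the controls that are constant on each of the $S$ cells. The scheme depends continuously on them, and their width is exactly
$$\sqrt{ST}\ \mathbb E\max_{a\in U}a^\top g,\qquad g\sim\mathcal N(0,I_m).$$
The sampling error of the program implemented in [1] is therefore $O(\sqrt{S/M})$ for $S\lesssim M$.

Now take $\mathcal U=L^2([0,T],U)$ and assume that $\mathbf{OCP}$ has a solution. If $S_M\to\infty$, $S_M=o(M)$ and the padding decreases slowly enough, then excess cost and constraint violation tend to zero almost surely. The scheme is exact for these controls in the problems of Theorem 3(a,b). So the condition $S_M=o(M)$ is sharp whenever $U$ has more than one point.

## VIII. Applications

**1) Finite-dimensional classes.** A Lipschitz image of a compact subset of $\mathbb R^z$ has finite width, by Dudley's entropy bound [12]. Theorem 1 thus gives the conclusion of [1, Theorem 1], with the correction of Remark 2, for the original padding and for smaller ones.

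**2) Inputs of bounded variation.** Consider all controls of total variation at most $V$. For suitable $V$, these include rate-limited inputs and inputs with a bounded number of free switching times. Integration by parts gives $w\le2\sqrt{mT}\,(V+\max_{a\in U}|a|)$. This closed class is in general infinite-dimensional. Still, Corollary 1 applies, and the sampling error is $O(M^{-1/2})$.

**3) Compactness is not sufficient.** Let $T=1$ and $U=[-1,1]$. Take the zero control together with, for each $k\ge1$, all step controls with $k^4$ equal cells and values $\pm1/k$. This class is countable and compact. Its width is at least $k\sqrt{2/\pi}$ for every $k$. By Theorem 3(a), SAA on it can fail at every sample size.

## IX. Conclusion

For open-loop problems with Lipschitz data and bounded constraint functions, Gaussian width is the exact replacement for finite dimensionality in the asymptotic optimality theorem. It also governs the finite-sample error and the admissible rate of refinement.

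The necessity statements are worst-case, so particular systems may tolerate larger classes. Our constants are not optimized. The optimality guarantees concern near-global minimizers, although the constraint bound of Theorem 2 applies to any control in the search set, including one returned by a local solver.

## Appendix

In Lemmas 1 and 3 and their proofs, $x_u$ solves (6), where $\kappa$ is either a grid map or the identity. The identity gives (2). Estimate (3) holds in both cases, and no constant depends on $\kappa$.

### A. Proofs of Theorems 1 and 2 and of Corollary 2

We use the following inequality, which is proved in Appendix D.

**Lemma 1 (Concentration Inequality).** *Assume (A1), with $x_0,\xi$ being $\mathcal F_0$-measurable. Let $f_u=F(x_u,u,\xi)$, where $F$ is Borel and*
$$|F(x,u,\xi)-F(y,v,\xi)|\le\|x-y\|_\infty+\|u-v\|.$$
*Let $\mathcal V$ be a finite set of controls, let $z\ge1$, and let $r\ge(w(\mathcal V)+\sqrt z)/\sqrt M$. With probability at least $1-7e^{-z}-CM^{-2}$,*
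$$\max_{u\in\mathcal V}|(\mathbb E_M-\mathbb E)(f_u-f_{\bar u})|\le C(r+r^2).$$
*If $|F|\le1$, the term $CM^{-2}$ can be omitted.*

*Proof of Theorem 2.* The constants in Lemma 1 do not depend on $\mathcal V$. The lemma therefore extends to countable classes by taking increasing finite subsets, and then to all search sets by continuity.

After division by a constant, the lemma applies to $\mathcal C_u$, which gives the cost bound. It also applies to each component of $H_u$. For the risk, (1) gives
$$|R_M(u)-R(u)|\le\alpha^{-1}\sup_{|t|\le L}|(\mathbb E_M-\mathbb E)(Z_u-t)_+|.$$
Regard $t\in[-L,L]$ as an extra constant input that does not enter the dynamics. This adds at most $L\sqrt T$ to the width, and Lemma 1 applies to the bounded functional $(Z_u-t)_+$.

For these $n_h+1$ bounded functionals, Hoeffding's inequality bounds each reference term by $C\sqrt{z/M}$ with probability at least $1-2e^{-z}$. It remains to take $z=\log(9(n_h+1)/\beta)$. ∎

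*Proof of Theorem 1.* We first show that $u_M^\star$ is eventually feasible. Put $a_M=\|u_M^\star-u^\star\|$ and
$$\chi_M=\big(|Z_{u_M^\star}-Z_{u^\star}|+|H_{u_M^\star}-H_{u^\star}|\big)/(4L)\in[0,1].$$
By (3), $\mathbb Ee^{\chi_M}\le1+Ca_M$. Markov's inequality gives $\mathbb E_M\chi_M\le Ca_M+2M^{-1}\log M$ outside an event of probability $M^{-2}$. By the Borel–Cantelli lemma, this bound almost surely holds for all large $M$.

Let $t^\star\in[-L,L]$ attain (1) for $Z_{u^\star}$. Apply the law of the iterated logarithm to the bounded variables $(Z_{u^\star}-t^\star)_+$ and $H_{u^\star}$. For a suitable $C_0\ge1$, we obtain almost surely, for all large $M$,
$$\max\{R_M(u_M^\star),|h_M(u_M^\star)|\}\le C_0\big(a_M+\sqrt{\log\log M/M}\big)\le\delta_M.$$

Next, apply Theorem 2 with $\beta=M^{-2}$, and call its rate $r_M$. Almost surely, both of its bounds hold for all large $M$. Then $J_M$ is bounded on $\mathcal U_M$, so $\mathcal S_M\ne\emptyset$. Every $u\in\mathcal S_M$ satisfies $R(u),|h(u)|\le\delta_M+Cr_M$ and
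$$J(u)-J^\star\le J_M(u)-J_M(u_M^\star)+Cr_M+Ca_M\le C(\delta_M+r_M).$$
This proves (5).

Suppose that $\mathcal U$ is compact. Since err is continuous and has zero set $\mathcal S$, (5) gives $\mathbb D(\mathcal S_M,\mathcal S)\to0$. Hence $J(u_M)\to J^\star$ for any $u_M\in\mathcal S_M$. Finally,
$$|J_M^\star-J(u_M)|\le\delta_M+Cr_M+|(J_M-J)(\bar u)|,$$
and the right side tends to zero by the strong law of large numbers. ∎

*Proof of Corollary 2.* Lemma 1 covers (6), and composition with $\kappa$ does not increase uniform distances. So the proof of Theorem 2 is unchanged.

The discretized $J,R,h$ differ from the original ones by at most $Ce_{S_M}$. In the proof of Theorem 1, use the discretized trajectory for $u_M^\star$ and the exact one for $u^\star$. This replaces $a_M$ by $a_M+e_{S_M}$. In the last step, the discretized costs of $\bar u$ have uniformly bounded fourth moments. Their sampling errors therefore have fourth moments $O(M^{-2})$ and tend to zero almost surely. ∎

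### B. Proof of Theorem 3

(a) Take $n=m$, $x_0=0$, $b=0$, $\ell=0$, $\varphi(x)=-x_1$, $G=-1$ and $H=0$. Let the first row of $\sigma$ be $u^\top$ and the other rows zero. Then $J\equiv0$ and
$$-J_M^\star=\mu_M:=\frac1{\sqrt M}\sup_{u\in\mathcal U_M}\int_0^Tu^\top dB^M,\qquad B^M=\frac1{\sqrt M}\sum_{i=1}^MW(\omega^i).$$
The process $B^M$ is a Brownian motion, so $\mu_M$ has mean $w(\mathcal U_M)/\sqrt M$. If this is finite, the Gaussian Poincaré inequality bounds its variance by $T\max_{a\in U}|a|^2/M$. If it is infinite, the same bound for finite subsets and Chebyshev's inequality give $\mu_M=\infty$ almost surely.

(b) Choose $\lambda>0$ with $3\lambda<\limsup_Mw(\mathcal U_M)/\sqrt M$. By (a), the probability of $\{\mu_M\ge2\lambda\}$ tends to one along a subsequence. So almost surely this event occurs infinitely often, and $J_M^\star\not\to0$.

Now append the constant input $\vartheta\in[0,1]$, multiply $\sigma$ by $\vartheta$, and set $\ell=\lambda\vartheta/T$. Then $J=\lambda\vartheta$, so the solutions are the controls with $\vartheta=0$. If $\mu_M=\infty$, then $\mathcal S_M$ is empty. If $2\lambda\le\mu_M<\infty$, then $J_M(u,\vartheta)\ge\vartheta(\lambda-\mu_M)$ and $J_M^\star=\lambda-\mu_M$. Every point of $\mathcal S_M$ then has $\vartheta\ge1-\delta_M/\lambda$, which exceeds $1/2$ for large $M$.

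(c) Take $T=1$, constant $u\in[0,1]$, $dx=u\,dt$, $x_0=0$, $\ell=0$, $\varphi(x)=-x$ and $H=0$. Let $\xi=1$ with probability $\alpha/2$, and $\xi=-1$ otherwise. Set
$$G(x,\xi)=\max\{-1,\min\{1,\xi\}\}-\min\{1,(\tfrac12-x)_+\}.$$
Then $R(u)=-(\frac12-u)_+$, so $\mathcal S=\{1\}$. Let $p_M$ be the empirical frequency of $\{\xi=1\}$. Almost surely, for large $M$,
$$R_M(u)=2p_M/\alpha-1-(\tfrac12-u)_+,$$
and $u=0$ is feasible. By the law of the iterated logarithm, $2p_M/\alpha-1>\delta_M$ infinitely often. For these $M$, every feasible $u$ is smaller than $1/2$. ∎

### C. Pathwise stability

A control chosen from the samples is not adapted, so martingale inequalities do not apply directly to its trajectory. We instead approximate every trajectory by members of a countable family of adapted processes. Each member is a Picard iteration with deterministic corrections. The main point is that these corrections have short descriptions.

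**A codebook.** For $y:[0,T]\to\mathbb R^n$, let $\|y\|_{BV}$ be the sum of its uniform norm and its total variation. Monotone functions with values in $[0,1]$ have $L^2$ covering numbers at most $e^{C/\epsilon}$ at radius $\epsilon$ [18, Theorem 2.7.5].

If $\|y\|_{BV}\le p$, each coordinate of $y$ is a difference of two monotone functions with values in $[0,p]$. Hence, for each integer $p\ge1$, this $BV$ ball contains a $\frac12$-net for $\|\cdot\|$ with at most $e^{Cp}$ elements. Call these elements *codewords*, of length $(C+2)p$. Add one special codeword $*$, of length $1$. Then $\sum_ge^{-\mathrm{len}(g)}\le1$, and
$$\text{every }y\text{ of bounded variation is within }\tfrac12\text{ of some }g\ne*\text{ with }\mathrm{len}(g)\le C(1+\|y\|_{BV}).\tag{7}$$
The same holds on subintervals, by extending $y$ by constants.

**Lemma 2 (Step Approximation).** *Let $\theta,q>0$. Let $X$ be a continuous $\mathbb R^n$-valued local martingale on $[a,a']$, with $X_a=0$ and total quadratic variation at most $q^2$. There is a step process $\hat X$ with $\hat X_a=0$ and $\|X-\hat X\|_\infty\le\theta q$ whose total variation $qN$ satisfies*
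$$\mathbb E[e^{cN^2}\mid\mathcal F_a]\le c'.$$
*Here $c,c'>0$ depend only on $n$ and $\theta$.*

*Proof.* By scaling, and by working coordinatewise with $\theta/\sqrt n$, we may take $q=n=1$. Reset $\hat X$ to the current value of $X$ whenever $|X-\hat X|$ reaches $\theta$. Let $\nu_t$ count the resets up to time $t$, so that $N=\theta\nu_{a'}$. For $y>0$, the process
$$\cosh(y\theta)^{\nu_t}\cosh\big(y(X_t-\hat X_t)\big)\,e^{-y^2\langle X\rangle_t/2}$$
is continuous at the reset times. By Itô's formula, it is a positive local martingale starting at $1$.

For $y\ge2/\theta$ we have $\cosh(y\theta)\ge e^{y\theta/2}$, and so $\mathbb E[e^{yN/2}\mid\mathcal F_a]\le e^{y^2/2}$. Thus $\mathbb P(N\ge2y\mid\mathcal F_a)\le e^{-y^2/2}$ for all $y\ge2/\theta$. Integrating this tail proves the claim. ∎

Given a finite set of controls, a *chain for $u$* is a sequence $(u_j)_{j\ge0}$ in that set with $\|u-u_j\|\le2^{-j}$ for all $j$ and $u_j=u$ for large $j$.

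**Lemma 3 (Pathwise Stability).** *Assume (A1), with $x_0,\xi$ being $\mathcal F_0$-measurable, and fix a finite set of controls. There are random variables $\Lambda_j(v)\ge1$ and $\zeta_k(v_0,\dots,v_{k+1})\ge0$, indexed by $j,k\ge0$ and by controls in the set, with*
$$\mathbb E\Lambda_j^{16}\le C,\qquad\mathbb Ee^{\zeta_k}\le C,$$
*such that almost surely, for every $u$, every chain for $u$ and every $j$,*
$$\|x_u-x_{u_j}\|_\infty\le2^{-j}\Lambda_j(u_j)\,\Gamma_j^{3/2},\qquad\Gamma_j=\sum_{k\ge j}2^{j-k}\sqrt{1+\zeta_k(u_0,\dots,u_{k+1})}.$$

*Proof.* Divide $[0,T]$ into intervals $I=[a,a+\tau]$. We choose $\tau$ at the end of the proof, and until then $C$ and $C_1$ do not depend on it. Write $\kappa_a(s)=a\vee\kappa(s)$.

*Step 1: a countable family of adapted processes.* Fix $I$, an integer $j\ge0$ and a possibly negative integer $l\le j$. Fix controls $v_j,v_{j+1},\dots$ and codewords $g_{l+1},g_{l+2},\dots$. On $I$, set $y_l=x_{v_j}\circ\kappa$ and, for $k\ge l$,
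$$\sigma_k=\sigma(y_k,v_{k\vee j},\xi),\qquad y_{k+1}(s)=y_l(s)+\int_a^{\kappa_a(s)}(\sigma_k-\sigma_l)\,dW+2^{-k-1}g_{k+1}(s).$$
If $g_{k+1}=*$, set $y_{k+1}=x_{v_{(k+1)\vee j}}\circ\kappa$ instead. These processes are progressively measurable with bounded paths. Each depends on finitely many discrete choices, so a single null set suffices for all identities between their integrals.

Let $q_k=3K2^{-k}$. Let $X_k=\int_a^\cdot(\sigma_{k+1}-\sigma_k)\,dW$, stopped when its total quadratic variation first exceeds $q_k^2$. Apply Lemma 2 with $\theta=1/(24K\sqrt T)$ to obtain $\hat X_k$ and $N_k$. Define
$$\Theta^I_{j,l,k}=\sum_{g_{l+1},\dots,g_{k+1}}\exp\Big(cN_k^2-\sum_{i=l+1}^{k+1}\mathrm{len}(g_i)\Big).$$
This variable is $\mathcal F_{a+\tau}$-measurable, and $\mathbb E[\Theta^I_{j,l,k}\mid\mathcal F_a]\le C$. It involves only the control $v_j$ if $k<j$, and only $v_j,\dots,v_{k+1}$ if $k\ge j$. We may therefore define $Y^I=Y^I_j(v_j)$ and $\zeta_k$ by
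$$e^{Y^I}=1+\sum_{l,k:\ l\le k<j}\frac{e^{l-k}}{(1+j-l)^2}\,\Theta^I_{j,l,k},\qquad e^{\zeta_k}=1+\sum_I\sum_{j=0}^k\sum_{l\le j}e^{l-k}\,\Theta^I_{j,l,k}.$$
Then $\mathbb E[e^{Y^I}\mid\mathcal F_a]\le C$ and $\mathbb Ee^{\zeta_k}\le CT/\tau$. For every choice of codewords,
$$cN_k^2\le\eta_k+(k-l)+\sum_{i=l+1}^{k+1}\mathrm{len}(g_i),\tag{8}$$
where $\eta_k=Y^I+2\log(1+j-l)$ for $k<j$, and $\eta_k=\zeta_k$ for $k\ge j$.

*Step 2: choosing the codewords for a given outcome.* Fix an outcome outside the null set, a chain for $u$, an index $j$ and a time $t\in I$. Put $D=x_u-x_{u_j}$ and $D^*(t)=\sup_{s\le t}|D(s)|$. Let $l$ be the largest integer $l\le j$ with $\|D\circ\kappa\|_{L^2(a,t)}\le2^{-l}$.

Take $v_k=u_k$, and choose $k_1>j$ with $u_{k_1}=u$. For $l<k<k_1$, successively let $g_k\ne*$ be a shortest codeword for which
$$\|x_u\circ\kappa-y_k\|_{L^2(a,t)}\le2^{-k}.\tag{9}$$
One exists by (7) and the density of step functions in $L^2$. Put $g_{k_1}=*$. Then (9) holds for all $l\le k\le k_1$, and $\sigma_{k_1}$ is the diffusion coefficient of $x_u$.

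By (A1), $\|\sigma_{k_1}-\sigma_k\|_{L^2(a,t)}\le2K2^{-k}$. Hence $\|\sigma_{k+1}-\sigma_k\|_{L^2(a,t)}\le q_k$, and none of $X_l,\dots,X_{k_1-1}$ is stopped before $t$.

Let $\tilde b$ be the difference of the drifts of $x_u$ and $x_{u_j}$. By (A1), $\int_a^t|\tilde b|\le C2^{-l}$. For $s\in[a,t]$,
$$D(s)=D(a)+\int_a^s\tilde b+\sum_{i=l}^{k_1-1}X_i(s).\tag{10}$$
Put $A(s)=D(a\wedge\kappa(s))+\int_a^{\kappa_a(s)}\tilde b$. For $l\le k<k_1-1$, the definition of $y_{k+1}$ gives
$$x_u\circ\kappa-y_{k+1}=\Big(A+\sum_{i=k}^{k_1-1}X_i\circ\kappa_a\Big)-2^{-k-1}g_{k+1}\quad\text{on }[a,t].\tag{11}$$
The map $a\wedge\kappa$ is monotone and takes at most two values on $I$. So $\|A\|_{BV}\le3D^*(a)+C2^{-l}$ on $[a,t]$.

*Step 3: the codewords are short.* Define the finite number
$$V=D^*(a)+2^{-l}+\sum_{k=l}^{k_1-1}2^{-k}N_k.$$
In the parentheses in (11), replace each $X_i$ by $\hat X_i$. This changes the function by at most $\sqrt T\,\theta\sum_{i\ge k}q_i=2^{-k-2}$ in $L^2(a,t)$. The new function has $BV$ norm at most $CV$.

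Apply (7) to $2^{k+1}$ times the new function. The resulting codeword satisfies (9) at index $k+1$. Since $g_{k+1}$ is a shortest such codeword and $2^kV\ge1$,
$$\mathrm{len}(g_{k+1})\le C2^kV.$$
This bound also holds for the final codeword $*$. Moreover, $k-l\le2^{k-l}\le2^kV$. So (8) yields $N_k\le C(\sqrt{\eta_k}+\sqrt{2^kV})$, and therefore
$$V\le D^*(a)+2^{-l}+C\sum_{k\ge l}2^{-k}\sqrt{\eta_k}+C\sqrt{2^{-l}V}.$$
The last term is at most $V/2+C2^{-l}$, and $V/2$ can be moved to the left side. By (10), $D^*(t)\le CV$. We conclude that
$$D^*(t)\le C\Big(D^*(a)+2^{-l}\sqrt{1+Y^I+\log(1+j-l)}+2^{-j}\Gamma_j\Big).\tag{12}$$

*Step 4: Gronwall's inequality.* We may assume $\Gamma_j<\infty$. Put $\psi(t)=4^jD^*(t)^2+\Gamma_j^2$. This function is continuous, nondecreasing and at least $1$. The maximality of $l$ gives $4^{j-l}\le1+4\int_a^t\psi$. Hence
$$\log(1+j-l)\le\lambda:=\log\big(1+\log(1+4T\psi(T))\big).$$
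Squaring (12), we obtain for all $t\in I$
$$\psi(t)\le\gamma_I\Big(\psi(a)+\int_a^t\psi\Big),\qquad\gamma_I=C_1(1+Y^I+\lambda).$$
Gronwall's inequality gives $\psi(a+\tau)\le\gamma_Ie^{\tau\gamma_I}\psi(a)\le\tau^{-1}e^{2\tau\gamma_I}\psi(a)$.

Multiply these bounds over the intervals. Since $\psi(0)=\Gamma_j^2$ and $e^{2C_1T\lambda}\le C\psi(T)^{1/3}$,
$$\psi(T)^{2/3}\le C\tau^{-T/\tau}\exp\Big(2C_1\tau\sum_IY^I\Big)\Gamma_j^2.$$
Now fix $\tau=T/\lceil24C_1T\rceil$ and raise both sides to the power $3/4$. This proves the claimed bound with
$$\Lambda_j(u_j)=C\exp\Big(\frac1{16}\sum_IY^I\Big).$$
Conditioning successively at the left endpoints of the $T/\tau$ intervals gives $\mathbb E\Lambda_j^{16}\le C$. ∎

### D. Proof of Lemma 1

Rescaling the input and $F$ changes only constants. We may therefore assume that any two controls are within distance $1$. We apply Lemma 3 to $\mathcal V\cup\{\bar u\}$.

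*Step 1: chains and truncation levels.* The majorizing measure theorem [12] provides sets $\mathcal N_k\subseteq\mathcal V$ with at most $2^{2^k}$ elements such that
$$\sum_{k\ge0}2^{k/2}\,\mathrm{dist}(u,\mathcal N_k)\le Cw(\mathcal V)\qquad\text{for all }u\in\mathcal V.$$
Since $\mathcal V$ is finite, each $v\in\mathcal V$ belongs to some $\mathcal N_k$. Put $\mathrm{len}(v)=3\cdot2^k$ for the first such $k$. Then $\sum_ve^{-\mathrm{len}(v)}\le\frac12$.

Given $u\in\mathcal V$, let $u_0=\bar u$. For $j\ge1$, let $k_j$ be the first $k$ with $\mathrm{dist}(u,\mathcal N_k)\le2^{-j}$, and let $u_j$ be a nearest point of $\mathcal N_{k_j}$. This is a chain for $u$. If $k_j=k\ge1$, then $2^{-j}<\mathrm{dist}(u,\mathcal N_{k-1})$. Grouping the indices $j$ by the value of $k_j$ gives
$$\sum_{j\ge1}2^{-j}\sqrt{\mathrm{len}(u_j)}\le C(1+w(\mathcal V)).$$

Define
$$a_j=z+\sum_{i=1}^{j+1}\mathrm{len}(u_i)+M\min\{1,2^jr\}^3,\qquad d_j=\Big\lceil\sup_{i\ge j}8^{j-i}a_i\Big\rceil.$$
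The sequence $a_j$ is nondecreasing, so $d_j\le d_{j+1}\le8d_j$. By subadditivity of the square root,
$$\sum_j2^{-j}\sqrt{d_j}\le2+4\sum_j2^{-j}\sqrt{a_j}\le Cr\sqrt M.$$
Put $s_j=M/d_j$ and $\epsilon_j=2^{-j}\sqrt{s_j}$. These numbers depend on $u$ but are deterministic. They satisfy
$$\sum_j\frac{\epsilon_j}{s_j}=\sum_j\frac{2^{-j}}{\sqrt{s_j}}\le Cr,\qquad\frac{\epsilon_j}6\le\epsilon_{j+1}\le\frac{\epsilon_j}2,\qquad s_j>1\ \Rightarrow\ 2^jr<1.\tag{13}$$

*Step 2: one event for all controls.* Consider any $j\ge0$, any initial segment $(u_0,\dots,u_{j+1})$ of one of these chains, and any integer $d\ge z+\sum_{i=1}^{j+1}\mathrm{len}(u_i)$. Put $s=M/d$ and $\epsilon=2^{-j}\sqrt s$.

Let $\Phi=f_{u_{j+1}}-f_{u_j}$, and let $\bar\Phi$ be its projection onto $[-\epsilon,\epsilon]$. By (3), $\mathbb E\Phi^2\le C\epsilon^2/s$. Each of the four variables
$$\chi=\pm(\bar\Phi-\mathbb E\bar\Phi)/\epsilon,\qquad\chi=\mathbf 1\{\Lambda_j(u_j)^{16}>s\},\qquad\chi=(\zeta_j-\log s)_+$$
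satisfies $\mathbb Ee^\chi\le1+C/s$. For the first two, use $e^x\le1+x+2x^2$ on $[-2,2]$. For the other two, use the moment bounds of Lemma 3.

By Markov's inequality, the bound
$$\mathbb E_M\chi\le(C+1)/s\tag{14}$$
fails with probability at most $e^{-d}$. Summing over all choices gives at most
$$\frac{4e^{-z}}{1-e^{-1}}\sum_{j\ge0}2^{-j-1}\le7e^{-z}.$$
From now on, we work on the event where all the bounds (14) hold and the conclusion of Lemma 3 holds for every sample. We fix $u$ and use (14) with $d=d_j$, writing $\Phi_j,\bar\Phi_j$ for the corresponding variables.

*Step 3: few samples exceed the truncation levels.* Let $\rho=\sum_{k\ge0}2^{-k}\sqrt{(\zeta_k-\log s_k)_+}$. Minkowski's inequality, (13) and (14) give $(\mathbb E_M\rho^2)^{1/2}\le Cr$.

Put $\Delta_j=|f_u-f_{u_j}|$. Since $s_k\le s_j$ for $k\ge j$, Lemma 3 gives
$$\Delta_j\le2^{1-j}\Lambda_j(u_j)\Big(2\sqrt{1+\log_+s_j}+2^j\rho\Big)^{3/2}.\tag{15}$$
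Suppose that $s_j\ge s_*$, where $s_*>1$ is a sufficiently large numerical constant. If $\Lambda_j(u_j)\le s_j^{1/16}$ and $2^j\rho\le s_j^{1/4}$, then (15) gives $\Delta_j\le2^{5/2-j}s_j^{7/16}\le\epsilon_j/2$.

By (14), the first condition fails on a fraction at most $C/s_j$ of the samples. By Chebyshev's inequality, the second fails on a fraction at most $C4^jr^2/\sqrt{s_j}$. With the last part of (13), we obtain
$$\epsilon_j\,\mathbb E_M\mathbf 1\{\Delta_j>\epsilon_j/2\}\le C\epsilon_j/s_j+C2^jr^2\,\mathbf 1\{2^jr<1\}.$$
This also holds if $s_j<s_*$, since then $\epsilon_j\le s_*\epsilon_j/s_j$. Summing over $j$ gives
$$\sum_j\epsilon_j\,\mathbb E_M\mathbf 1\{\Delta_j>\epsilon_j/2\}\le Cr.\tag{16}$$

*Step 4: summing along the chain.* Write $f_u-f_{\bar u}=\sum_j\bar\Phi_j+\mathcal E$, where $\mathcal E=\sum_j(\Phi_j-\bar\Phi_j)$. Both sums have finitely many nonzero terms. Since $|\Phi_j-\bar\Phi_j|\le\Phi_j^2/\epsilon_j$, (13) and (14) give
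$$\sum_j|(\mathbb E_M-\mathbb E)\bar\Phi_j|+\mathbb E|\mathcal E|\le C\sum_j\epsilon_j/s_j\le Cr.$$

It remains to bound $\mathbb E_M|\mathcal E|$. For a given sample, let $p$ be the first index with $\Delta_p>\epsilon_p/2$. Note that $|\Phi_j|\le\Delta_j+\Delta_{j+1}$.

- If there is no such index, no increment is truncated, and $\mathcal E=0$.
- If $p\ge1$, no increment with $j<p-1$ is truncated. So $|\mathcal E|\le\Delta_{p-1}+\sum_{j\ge p-1}\epsilon_j\le15\epsilon_p$.
- If $p=0$, then $|\mathcal E|\le\Delta_0+2\epsilon_0\le5\Delta_0$.

By (16),
$$\mathbb E_M|\mathcal E|\le Cr+5\,\mathbb E_M\big[\Delta_0\mathbf 1\{\Delta_0>\epsilon_0/2\}\big].\tag{17}$$
By (13), $1/\epsilon_0=s_0^{-1/2}\le Cr$. If $|F|\le1$, the bracket in (17) is at most $2\Delta_0^2/\epsilon_0\le Cr$. This proves the bounded case.

In general, (15) gives $\Delta_0\le\max\{\Delta',\Delta''\}$, where
$$\Delta'=C\Lambda_0(\bar u)(1+\log_+s_0)^{3/4},\qquad\Delta''=C\Lambda_0(\bar u)\rho^{3/2}.$$
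The bracket in (17) is then at most $4(\Delta')^3/s_0+\Delta''$.

The variable $\Lambda_0(\bar u)^4$ does not depend on $u$, and its fourth moment is at most $C$. Hence $\mathbb E_M\Lambda_0(\bar u)^4\le C$ outside a single event of probability at most $CM^{-2}$. Off that event, Hölder's inequality bounds the last term of (17) by
$$C\,\frac{(1+\log_+s_0)^{9/4}}{s_0}+C(\mathbb E_M\rho^2)^{3/4}\le C\big(s_0^{-1/2}+s_0^{-1}+r^{3/2}\big)\le C(r+r^2).$$
All these estimates hold simultaneously for every $u\in\mathcal V$, which proves the lemma. ∎
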